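# Finite-sample validity of the wild bootstrap for kernel tests with Markovian data

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove non-asymptotic bounds on the rejection probability of wild bootstrap kernel tests computed from one trajectory of a geometrically ergodic Markov chain. The bounds hold for all bounded positive semidefinite kernels and involve neither the dimension nor individual eigenvalues. For the Markov-sign bootstrap used in kernel Stein tests, they give a condition on the sign-change probability that is sharp up to logarithms. With deterministic Hadamard signs, nothing has to be tuned to the chain, and the level and local power match those of an oracle Monte Carlo test within $\mathcal O(n^{-1/2})$, up to logarithms. The same rate holds for the level of the usual Rademacher bootstrap on independent data. As an application, we test the invariant density of a chain with mixing time $\tau$ with asymptotically exact level at the minimax separation $(\tau/n)^{2s/(4s+d)}$.

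## 1 Introduction

The maximum mean discrepancy (MMD) [12] and the kernel Stein discrepancy (KSD) [5, 20] are standard tools for comparing distributions and checking samplers. Their input is often dependent, as with the output of a Markov chain Monte Carlo (MCMC) algorithm. The null distribution then depends on unknown dynamics, and the usual remedy is the dependent wild bootstrap [4, 5, 19].

Let $(X_t)$ be a Markov chain with invariant law $\pi$, and let $h(x,y)=\langle\xi(x),\xi(y)\rangle$ be a kernel with features in a Hilbert space $\mathcal H$. We test the hypothesis that $\mu=\pi(\xi)$ is zero. Stein features give the KSD test. For a chain of pairs, the features $k(x,\cdot)-k(x',\cdot)$ of a base kernel $k$ give the MMD test. Take $B$ sequences of signs $w^b_t\in\{\pm1\}$, put $w^0_t=1$ and $K=B+1$, and define
$$
T_b=\frac1n\sum_{s,t=1}^n w^b_sw^b_t\,h(X_s,X_t),\qquad N=\#\{1\le b\le B:\ T_b\ge T_0\}. \tag{1}
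$$
The test rejects when the p-value $(1+N)/K$ is at most $\alpha$. In [5], each sign sequence is a Markov chain that changes sign with probability $a$.

The guarantees for this test are asymptotic and keep the kernel fixed. They do not bound its level at a given $n$. They also exclude shrinking bandwidths, which optimal nonparametric power requires, and growing dimension. In practice one thins the chain and chooses $a$ heuristically [5, 10]. As far as we know, it has remained open when the test is valid uniformly over kernels, and how accurately it can be calibrated. Our contributions are the following.

- We prove a dimension-free Gaussian approximation for $N$ that holds for every roughly balanced array of signs (Theorem 1).
- We bound the level error of the test of [5] (Theorem 2). On $r$ categories, it is valid when $1/n\ll a\ll r^{-1/2}$, up to logarithms. Its type I error can tend to one when $a\gg r^{-1/2}$ (Proposition 1). For independent data we obtain the rate $n^{-1/2}$ without eigenvalue conditions.
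- With Hadamard signs, we obtain the rate $n^{-1/2}$ for Markovian data, without thinning or knowledge of the mixing time (Theorem 3). This test attains the minimax separation rate over Sobolev balls (Theorem 4).

Section 2 reviews earlier work. Section 3 states the Gaussian approximation, Section 4 applies it to the bootstrap, and Section 5 treats density testing. Complete proofs are in the appendix.

**Notations.** We write $x\lesssim y$ if $x\le cy$ for an absolute constant $c$, and set $\Lambda=\log n$, with $n\ge3$. The symbols $\|\cdot\|_{\rm HS}$, $\|\cdot\|_p$ and $|\cdot|_p$ denote the Hilbert–Schmidt, $L^p$ and $\ell_p$ norms. Total variation distance is $\mathsf d_{\rm tv}$, and $\preceq$ is the positive semidefinite order.

## 2 Related works

The dependent wild bootstrap is due to Shao [26]. Leucht and Neumann [19] proved its consistency for degenerate U- and V-statistics, and [4, 5] applied it to kernel tests. A block bootstrap in Hilbert spaces is analyzed in [6]. These results give no rates. For independent data, the level guarantees for the KSD wild bootstrap in [16, 25] are also asymptotic. Finite-sample level is obtained in [25] by sampling from the model instead. Resampling under approximate invariance is studied in [3, 13].

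For independent summands in a Hilbert space, the classical $n^{-1/2}$ bound on balls depends on six eigenvalues of the covariance [30]. Dimension-free bounds under weaker spectral conditions are slower. Examples are $n^{-1/14}$ for degenerate U-statistics [14] and $n^{-1/8}$ for balls [9]. These works assume only finite moments, whereas we assume a bounded kernel.

For dependent data, [28] gives asymptotic self-normalized tests for high-dimensional means. The power of an $L^2$ test for the invariant density of a uniformly ergodic chain is studied in [8]. Non-asymptotic validity of a multiplier block bootstrap with Markov noise is proved in [24], at rate $n^{-1/10}$, for scalar projections of averaged linear stochastic approximation.

Our proof uses several known devices. We pass to a martingale through the Poisson equation [11], with summation by parts for weighted sums as in [24]. Smoothing by the Gaussian summands already inserted in a replacement argument appears in [2, 31]. Controlling anti-concentration by the replacement argument itself appears in [7]. We also use the elliptical potential lemma [1]. The conditional linearity of cross terms underlies the sample-splitting tests of [17]. Orthogonal weights have been used for resampling in surveys [21], invariance tests [18] and time series [27].

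## 3 Gaussian approximation for sign-randomized kernel statistics

We work under two assumptions.

**A1.** *$(X_t)$ is a stationary Markov chain on a Polish space with kernel $\mathrm P$ and invariant law $\pi$. For some integer $\tau\ge1$ and all $k$,*
$$\beta(k):=\int \mathsf d_{\rm tv}(\mathrm P^k(x,\cdot),\pi)\,\pi(\mathrm dx)\le4^{-\lfloor k/\tau\rfloor}.$$

Every stationary geometrically ergodic chain satisfies A1 for some $\tau$ [22]. If $X_1$ has law $\nu$ rather than $\pi$, rejection probabilities change by at most $\mathsf d_{\rm tv}(\nu,\pi)$.

Put $\bar\xi=\xi-\mu$ and
$$C=\pi(\bar\xi\otimes\bar\xi),\qquad \Sigma=\sum_{k\in\mathbb Z}\mathbb E[\bar\xi(X_0)\otimes\bar\xi(X_k)],\qquad \sigma=\|\Sigma\|_{\rm HS}.$$

**A2.** *$\mathcal H$ is separable, $\xi$ is measurable, $h(x,x)\le1$ for all $x$, and $\sigma>0$.*

The test is scale invariant, so the constant $1$ is only a normalization. Since $\pi(\|\mathrm P^k\bar\xi\|)\le2\beta(k)$, the series for $\Sigma$ converges in trace norm, and $\sigma\le\operatorname{tr}\Sigma\le12\tau$. Define
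$$v=\sup_x\Big\{\|C^{1/2}\bar\xi(x)\|+\sqrt{n/\tau}\,|\langle\bar\xi(x),\mu\rangle|\Big\}.$$
Under the null, $v^2=\sup_x\int h(x,y)^2\pi(\mathrm dy)\le 1$.

In this section the sign vectors $w_t=(w_t^0,\dots,w_t^B)$ are deterministic. Set
$$R=\frac1n\sum_{t=1}^nw_tw_t^\top,\qquad J=\#\{t<n:w_{t+1}\ne w_t\},\qquad \varrho=\frac{J+1}n.$$
We have $T_b=\|S^b\|^2$, where $S^b=n^{-1/2}\sum_tw_t^b\xi(X_t)$. Define $S_{\mathsf G}$ and $N_{\mathsf G}$ by replacing each $\xi(X_t)$ with $\mu+G_t$, where the $G_t$ are independent $\mathcal N(0,\Sigma)$ vectors.

**Theorem 1.** *Assume A1, A2 and $\max_{b\ge1}|R_{0b}|\le1/2$. Then*
$$
\max_k|\mathbb P(N\le k)-\mathbb P(N_{\mathsf G}\le k)|\lesssim K^3\Lambda^7\,\frac{\tau^{3/2}v\sqrt\varrho+\tau^2\varrho}{\sigma}. \tag{2}
$$
*If the $X_t$ are independent, (2) holds with $\tau=1$ and $\varrho=1/n$, whatever the value of $J$.*

*Outline of the proof.* The full argument is in Appendix A. For $z\in\mathcal H^K$, let $\Delta(z)\in\mathbb R^B$ have coordinates $\Delta_b(z)=\|z^0\|^2-\|z^b\|^2$. The rank $N$ is a function of $\Delta(S)$. For a sign vector $w$ with $w^0=1$ and any $y\in\mathcal H$, write $wy=(w^by)_b$. The quadratic terms in $y$ cancel:
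$$
\Delta_b(z+wy)=\Delta_b(z)+2\langle y,\,z^0-w^bz^b\rangle. \tag{3}
$$
We approximate $S$ by a martingale and replace its increments by Gaussian ones, one at a time. At time $t$, we split off from the Gaussian part a component of the form $w_tG$. By (3), this component and the current increment act through the same linear map into $\mathbb R^B$. We can therefore integrate by parts twice in $\mathbb R^B$, at a cost that does not depend on $\mathcal H$. The cost is proportional to a leverage score of $w_t$, and these scores sum to $\mathcal O(K\Lambda)$ for every sign array.

**Discussion.** The law of $\|S^0_{\mathsf G}\|^2$ can put mass $\sqrt{\delta/\sigma}$ on an interval of length $\delta$, which slows approximations of $T_0$ alone. The test depends only on differences. Each Gaussian difference is an inner product of independent vectors, and its mass near zero is only of order $(\delta/\sigma)\log(\sigma/\delta)$.

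## 4 Wild bootstrap for Markov chains

We first take the signs of [5]. The sequences $w^1,\dots,w^B$ are independent copies of a Markov chain on $\{\pm1\}$, independent of the data. The chain has any initial law and changes sign with probability $a\in(0,1/2]$. The usual Rademacher bootstrap has $a=1/2$.

**Theorem 2.** *Assume A1, A2 and $\mu=0$. With these signs,*
$$
\max_{0\le k\le B}\Big|\mathbb P(N\le k)-\frac{k+1}K\Big|\lesssim K^4\Lambda^7\Big(\frac{\tau^{3/2}v\sqrt a+\tau^2a}\sigma+\frac1{\sqrt{an}}\Big). \tag{4}
$$
*If the $X_t$ are independent and $a=1/2$, the right side can be replaced by $K^3\Lambda^7(vn^{-1/2}+n^{-1})/\sigma$.*

For a fixed kernel and chain, $a=n^{-1/2}$ gives a level error of order $n^{-1/4}$, up to logarithms.

**Remark 1.** Validity does not require $B$ to be small. Let $B'\le B$. Given the data, the indicators in (1) are independent and identically distributed. By Hoeffding's inequality, the p-values from all $B$ replicates and from the first $B'$ differ by $\mathcal O(\sqrt{\Lambda/B'})$ with probability $1-\mathcal O(1/n)$. So for every $B\ge B'$, the level error is at most a constant times the sum of $\sqrt{\Lambda/B'}$ and the bound (4) with $K=B'+1$.

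The term $a/\sigma$ cannot be removed. Consider the chain on $\{1,\dots,r\}$, $r\ge2$, that stays put with probability $1/2$ and otherwise draws a uniform state. Let $h(x,y)=\mathbf 1\{x=y\}-1/r$. Then $\mu=0$, $\tau=2$ and $\sigma=3v=3\sqrt{r-1}/r$. The bracket in (4) is of order $\sqrt a+a\sqrt r+(an)^{-1/2}$.

**Proposition 1.** *In this example, fix $K$ and let $an\to\infty$ and $a\sqrt r\to\infty$. Then $\mathbb P(N=0)\to1$. Thus the type I error tends to one for every $\alpha\ge1/K$.*

Random signs must change often to be nearly orthogonal, and every change breaks the dependence in the data. Deterministic signs avoid this conflict. Let $K$ be a power of two and let $\mathsf H$ be a $K\times K$ Hadamard matrix whose row $0$ consists of ones. After discarding fewer than $K$ observations, split the sample into $K$ consecutive segments of equal length. Put $w^b_t=\mathsf H_{bj}$ on segment $j$.

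**Theorem 3.** *Assume A1 and A2, with any $\mu$. Let $G^0,\dots,G^B$ be independent $\mathcal N(0,\Sigma)$ vectors, and put*
$$N_\star=\#\{b\ge1:\|G^b\|\ge\|\sqrt n\mu+G^0\|\}.$$
*With Hadamard signs,*
$$
\max_k|\mathbb P(N\le k)-\mathbb P(N_\star\le k)|\lesssim K^4\Lambda^7\Big(\frac{\tau^{3/2}v}{\sigma\sqrt n}+\frac{\tau^2}{\sigma n}\Big). \tag{5}
$$
*If $\mu=0$, then $N_\star$ is uniform on $\{0,\dots,B\}$.*

*Proof.* Here $R=\mathrm I$ and $\varrho\le K/n$. Hence $N_{\mathsf G}$ has the law of $N_\star$, and Theorem 1 gives (5). The norms $\|G^b\|$ are independent and have a common atomless law, which proves the last claim. $\square$

**Discussion.** The rank $N_\star$ belongs to an oracle that knows $\Sigma$ and draws $B$ samples from the limiting null distribution. For a fixed kernel and $\|\mu\|=\mathcal O(n^{-1/2})$, the quantity $v$ is bounded, so (5) matches both its level and its local power at rate $n^{-1/2}$, up to logarithms.

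The exponent $1/2$ in (5) is best possible. Take $K=2$, independent uniform features in $\{\pm1\}$, and $n$ divisible by $4$. Then $N=0$ exactly when the two half-sample sums have a positive product. This probability falls short of $1/2$ by order $n^{-1/2}$.

The second term cannot be dropped either. Take independent uniform samples on $r\gg n^2$ categories with the kernel above, so that $v=\sigma$. With probability tending to one, no category repeats, and then $N=B$.

## 5 Application to nonparametric goodness-of-fit testing

Let $\mathcal C_\tau$ be the class of reversible chains on the torus $[0,1)^d$ that satisfy A1, have $\mathrm P\succeq0$ on $L^2(\pi)$, and have an invariant density $p$ with $1/2\le p\le2$. Lazy reversible chains satisfy $\mathrm P\succeq0$. We test $p=1$ against
$$\mathcal A(\epsilon)=\Big\{p:\ \sum_{j\in\mathbb Z^d}|j|_2^{2s}|\hat p_j|^2\le1,\ \ \|p-1\|_2\ge\epsilon\Big\}.$$
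The transition kernel is unknown under both hypotheses.

Put $F=\lceil(n/\tau)^{2/(4s+d)}\rceil$ and $r=(2F+1)^d-1$. Let $e_1,\dots,e_r$ be the nonconstant real orthonormal trigonometric functions with frequencies in $[-F,F]^d$. We use the features $\xi=r^{-1/2}(e_1,\dots,e_r)$.

**Theorem 4.** *Fix $s>0$, $d$, a power of two $K$, a level $\alpha\in(0,1)$ with $\alpha K\in\mathbb N$, and $\vartheta\in(0,1-\alpha)$. There are $\gamma,c_+,c_->0$ such that the following holds as $n\to\infty$, for $\tau\le n^\gamma$ and $\epsilon_n=(\tau/n)^{2s/(4s+d)}$.*

1. *Uniformly over $\mathcal C_\tau$, the Hadamard test rejects with probability $\alpha+o(1)$ if $p=1$, and with probability at least $1-\vartheta-o(1)$ if $p\in\mathcal A(c_+\epsilon_n)$.*
2. *No test of asymptotic level $\alpha$ on $\mathcal C_\tau$ has power at least $1-\vartheta-o(1)$ uniformly over chains in $\mathcal C_\tau$ with $p\in\mathcal A(c_-\epsilon_n)$.*

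This is Ingster's rate [15] at sample size $n/\tau$, without the logarithm lost by thinning to near independence. The values of $s$ and $\tau$ enter only the choice of $F$. The calibration uses neither.

## 6 Conclusion

We gave finite-sample, dimension-free guarantees for sign-based wild bootstrap kernel tests on Markov chains. They show how the sign-change probability must depend on the kernel, and that Hadamard signs reach accuracy $n^{-1/2}$ without such tuning. We have not optimized the powers of $K$ and $\log n$, and we do not claim that the rate $n^{-1/4}$ for Markov signs is sharp. Unbounded kernels are not covered. Neither are Gaussian multipliers, for which (3) fails.

## A Proof of Theorem 1

### A.1 Conventions and standard inequalities

Let $m=1+\tau\lceil c_0\Lambda\rceil$ for a large absolute constant $c_0$, so that $\beta(m-1)\le n^{-c_0}$. In the independent case, take $m=\tau=1$ and $\varrho=1/n$ instead. Since $\sigma\le12\tau$, the right side of (2) is at least $K^3\Lambda^7\tau/(12n)$. We may therefore assume that $n$ is large and $K,m\le n$, and we may ignore additive errors $\mathcal O(1/n)$. Set
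$$
L=\sqrt{m\Lambda}\,v+\frac{m\Lambda}{\sqrt n},\qquad \varepsilon=\Lambda^{3/2}\big(m^{3/2}v\sqrt\varrho+m^2\varrho\big),\qquad\delta=c_1K^2\Lambda^2\varepsilon,
$$
where the absolute constant $c_1$ is chosen last. Since $\varrho\ge1/n$, we have $\varepsilon\ge1/n$ and
$$\sqrt{\Lambda\varrho}\;mL\le\varepsilon. \tag{6}$$

A quantity is *negligible* if it can be made $\mathcal O(n^{-A})$, for any prescribed $A$, by enlarging $c_0$ and the absolute constants in our thresholds. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

A random variable is *moderate* if its $L^2$ norm is at most a fixed power of $n$, with exponent independent of $c_0$. By Cauchy–Schwarz, its expectation on a negligible event is negligible. Likewise, if a function is moderate under two laws at negligible total variation distance, its two expectations differ negligibly.

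We use the following facts, with $p\ge2$.

- **(F1)** Consider $j$ functions of the chain on successive time intervals separated by lags at least $l$. Their joint law is within $(j-1)\beta(l)$ of the product of their marginals in total variation [29].
- **(F2)** Martingale differences with $|d_i|\le M$ and conditional variances summing to at most $s^2$ satisfy $\|\sum d_i\|_p\lesssim s\sqrt p+Mp$ (Bernstein–Freedman).
- **(F3)** Martingale differences satisfy $\|\sum d_i\|_p^2\le(p-1)\sum\|d_i\|_p^2$ [23].
- **(F4)** A Gaussian polynomial $Q$ of degree at most two satisfies $\|Q\|_p\le(p-1)\|Q\|_2$ (hypercontractivity).

Markov's inequality turns these moment bounds, at $p\asymp\Lambda$, into bounds that hold w.o.p.

### A.2 Martingale decomposition

Define the closed, convex, symmetric set
$$\mathcal K=\{y\in\mathcal H:\ \|y\|\le2,\ \ \|C^{1/2}y\|+\sqrt{n/\tau}\,|\langle y,\mu\rangle|\le v\}.$$
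A random vector $\eta$ has *size* $M$ if it is centered, lies in $M\mathcal K$, and satisfies $\|\langle u,\eta\rangle\|_2\le M\|C^{1/2}u\|$ for all $u$. Sizes add under sums and differences. By Jensen's inequality, each $\mathrm P^k\bar\xi(X_t)$ has size $1$.

Put $g=\sum_{k=0}^{m-1}\mathrm P^k\bar\xi$ and $e=\mathrm P^m\bar\xi$, so that $g-\mathrm Pg=\bar\xi-e$. The vectors $D_t=g(X_t)-\mathrm Pg(X_{t-1})$ are stationary martingale differences, and
$$\bar\xi(X_t)=D_t+\mathrm Pg(X_{t-1})-\mathrm Pg(X_t)+e(X_t). \tag{7}$$
In the independent case, $D_t=\bar\xi(X_t)$ and $\mathrm Pg=e=0$.

By telescoping (7), any sum of at most $m$ consecutive $D_t$ has size $4m$. Let $\Sigma'=\mathbb E[D_1\otimes D_1]$. A sum of exactly $m$ consecutive terms has covariance $m\Sigma'$. Hence
$$\Sigma'\preceq16mC,\qquad\operatorname{tr}\Sigma'\le16m. \tag{8}$$

Set $\tilde w_t=w_t$ if $w$ is constant on $(t-m,t]\cap[1,n]$, and $\tilde w_t=0$ otherwise. Set $w_t=\tilde w_t=0$ outside $[1,n]$. Each change of $w$ deletes the next $m-1$ times, so at most $(m-1)J$ times are deleted. Moreover:

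> $(\ast)$ Among any $m$ consecutive times, those with $\tilde w_t\ne0$ form an interval on which $\tilde w$ is constant.

Define $Z_t\in\mathcal H^K$ by
$$Z_t^b=\sqrt nR_{0b}\,\mu+n^{-1/2}\sum_{s\le t}\tilde w_s^bD_s.$$
Summation by parts in (7) gives
$$S^b=Z_n^b+\Xi^b+n^{-1/2}\sum_t\tilde w_t^be(X_t), \tag{9}$$
where
$$\Xi^b=n^{-1/2}\sum_{t=1}^{n+1}\big\{(w_t^b-\tilde w_t^b)\bar\xi(X_t)+(\tilde w^b_t-\tilde w^b_{t-1})\mathrm Pg(X_{t-1})\big\}.$$

Cut $\{1,\dots,n+1\}$ into at most $3n/m$ consecutive *blocks* of length $m$, the last possibly shorter. By $(\ast)$, each block contributes a vector of size $4m$ to $\sum_{s\le t}\tilde w_s^bD_s$. Also by $(\ast)$, $\tilde w$ changes $\mathcal O(1)$ times per block, so each block contributes a vector of size $\mathcal O(m)$ to $\sqrt n\,\Xi^b$. Only $\mathcal O(J+1)$ blocks contribute to $\Xi^b$. In the independent case, $\Xi^b=0$.

### A.3 Concentration and anti-concentration

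**Lemma 1.** *For $j\le3n/m$, let $\eta_j,\eta_j'$ be functions of $(X_t)_{(j-1)m\le t\le jm}$ of size $\mathcal O(m)$. Suppose that $\eta_j'=0$ outside a fixed set of $J'\lesssim n\varrho$ indices. For each fixed $y\in\mathcal K$, w.o.p.,*
$$
\frac{|\langle y,\sum\eta_j\rangle|}{\sqrt n}\lesssim L,\qquad\Big|\Big\langle\mu,\sum\eta_j'\Big\rangle\Big|\lesssim\varepsilon,\qquad\frac{|\langle\sum\eta'_j,\sum\eta_j\rangle|}n\lesssim\varepsilon.
$$

*Proof.* Split both sums according to $j$ modulo $3$. For each of the nine pairs of residues, some residue is unused, and we use its blocks as separators. Between two separators lies at most one term of each sum. By (F1), it suffices to treat the case where the pairs $(\eta_j,\eta'_j)$ are independent across $j$.

The variables $\langle y,\eta_j\rangle$ are bounded by $\mathcal O(m)$ and have variance $\mathcal O(m^2v^2)$. For $p\asymp\Lambda$ and any index set $I$, (F2) gives
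$$\Big\|\Big\langle y,\sum_{j\in I}\eta_j\Big\rangle\Big\|_p\lesssim\sqrt n\,L. \tag{10}$$
This proves the first bound. Next, $|\langle\mu,\eta_j'\rangle|\lesssim mv\sqrt{\tau/n}$. By (F3), their sum is $\mathcal O(\sqrt{\Lambda\varrho\tau}\,mv)$ w.o.p., and $\tau\le m$ gives the second bound.

For the third, write the inner product as
$$\sum_j\langle\eta_j',\eta_j\rangle+\sum_j\Big\langle\eta_j',\sum_{i<j}\eta_i\Big\rangle+\sum_j\Big\langle\eta_j',\sum_{i>j}\eta_i\Big\rangle.$$
The first sum is $\mathcal O(m^2J')=\mathcal O(n\varepsilon)$. The second is a martingale, and the third is a martingale in reversed order. Each has at most $J'$ nonzero increments. Conditioning on $\eta_j'$ and using (10), each increment has $L^p$ norm $\mathcal O(m\sqrt nL)$. By (F3) and (6), both sums have $L^p$ norm $\mathcal O(\sqrt{\Lambda J'}\,m\sqrt nL)=\mathcal O(n\varepsilon)$. $\square$

**Lemma 2.** *Let $Z=Z_t^b+U$, where $U\sim\mathcal N(0,\theta_0\Sigma')$ is independent of the chain and $\theta_0\le2$. The following bounds hold w.o.p.*

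1. *$|\langle y,Z\rangle|\lesssim L$ for each fixed $y\in\mathcal K$, with failure probability uniform in $y$.*
2. *$\|\Sigma'^{1/2}Z\|\lesssim\sqrt m\,L$.*
3. *If $V\sim\mathcal N(0,\theta\Sigma')$ is independent of $Z$ and $\theta\le Km\varrho$, then $\big|\|Z+V\|^2-\|Z\|^2\big|\lesssim K\varepsilon$.*

*Proof.* For item 1, the mean contributes at most $\sqrt\tau\,v$, and Lemma 1 bounds the martingale. By (8), $\langle y,U\rangle$ has variance at most $32mv^2$.

For item 2, (8) gives
$$\|\Sigma'^{1/2}Z\|^2\le16m\int\langle\bar\xi(x),Z\rangle^2\pi(\mathrm dx)\le16m\big[c^2L^2+4\|Z\|^2\,\pi\{x:|\langle\bar\xi(x),Z\rangle|>cL\}\big].$$
The variable $\|Z\|^2$ is moderate. By Fubini's theorem and item 1, the last term in the bracket has negligible expectation. Since $L^2\ge1/n$, it is at most $L^2$ w.o.p.

For item 3, condition on $Z$. Item 2 gives $|\langle V,Z\rangle|\lesssim\sqrt{\theta\Lambda m}\,L$ w.o.p. By (F4) and (8), $\|V\|^2\lesssim\theta m\Lambda$ w.o.p. Now apply (6). $\square$

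**Lemma 3.** *Let $\mathbf G$ be Gaussian in $\mathcal H^K$, with any mean and covariance $R\otimes\Sigma$. Suppose that $R$ has unit diagonal and $|R_{0b}|\le1/2$. For every $u>0$,*
$$\mathbb E\exp(-|\Delta_b(\mathbf G)|/u)\le\frac{2u}\sigma\big(1+\log_+(\sigma/u)\big).$$

*Proof.* Write $\Delta_b(\mathbf G)=\langle \mathbf G^0+\mathbf G^b,\mathbf G^0-\mathbf G^b\rangle$. The two factors are independent, with covariances $2(1\pm R_{0b})\Sigma\succeq\Sigma$. Put $V=\Sigma^{1/2}(\mathbf G^0-\mathbf G^b)$. Given the second factor, $\Delta_b(\mathbf G)$ is normal with standard deviation at least $\|V\|$. The expectation is therefore at most $\mathbb E\min(1,u/\|V\|)$.

The covariance $\Gamma_V$ of $V$ has trace at least $\sigma^2$. Whatever the mean of $V$,
$$\mathbb P(\|V\|\le x)\le\sqrt{\mathrm e}\;\mathbb E\,\mathrm e^{-\|V\|^2/(2x^2)}\le\sqrt{\mathrm e}\,\det(\mathrm I+\Gamma_V/x^2)^{-1/2}\le2x/\sigma.$$
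Hence $\mathbb E\min(1,u/\|V\|)\le\int_0^1\min(1,2u/(\sigma x))\,\mathrm dx$, which gives the claim. $\square$

### A.4 Interpolating sequence

For $0\le t\le n$, put $A_t=K\mathrm I+\sum_{s>t}\tilde w_s\tilde w_s^\top$. Let $U_t\sim\mathcal N(0,n^{-1}A_t\otimes\Sigma')$ and $\zeta\sim\mathcal N(0,\mathrm I_B)$ be independent of each other and of the chain. Define
$$\Theta_t=\Delta(Z_t+U_t)+n^{-2}\zeta.$$
The diagonal entries of $A_t/n$ are at most $2$, so Lemma 2 applies to every coordinate of $Z_t+U_t$.

**Lemma 4.** *There are couplings under which, w.o.p., $|\Delta(S)-\Theta_n|_\infty\le\delta$ and $|\Delta(S_{\mathsf G})-\Theta_0|_\infty\le\delta$.*

*Proof.* The last term of (9) has expected norm at most $2\sqrt n\beta(m)$, which is negligible. Lemma 1 bounds both $|\langle\Xi^b,Z_n^b\rangle|$ and $\|\Xi^b\|^2$ by $\mathcal O(\varepsilon)$. Hence $|\Delta(S)-\Delta(Z_n)|_\infty\lesssim\varepsilon$ w.o.p. Adding $U_n$ costs $\mathcal O(K\varepsilon)$, by item 3 of Lemma 2 with $\theta=K/n$. Also $n^{-2}|\zeta|_\infty\le\varepsilon$ w.o.p. This proves the first claim.

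For the second, let $(G_t,G_t'')$ be independent centered Gaussian pairs whose covariance is the long-run covariance of $(\bar\xi(X_t),e(X_t))$. By (7), $G_t'=G_t-G_t''$ has covariance $\Sigma'$. Moreover, $\mathbb E\|G_t''\|^2\lesssim\sum_{k\ge0}\beta(m+k)$ is negligible. Thus, up to a vector with negligible second moment, $S_{\mathsf G}=\tilde Z+V$, where
$$\tilde Z=Z_0+n^{-1/2}\sum_t\tilde w_tG_t',\qquad V=n^{-1/2}\sum_t(w_t-\tilde w_t)G_t'.$$
These vectors are independent, and $V^b\sim\mathcal N(0,\theta\Sigma')$ with $\theta\le m\varrho$. For an independent $U_n$, the sum $\tilde Z+U_n$ has the law of $Z_0+U_0$. Apply item 3 of Lemma 2 to $(\tilde Z^b,V^b)$ and to $(\tilde Z^b,U_n^b)$. $\square$

Fix $0\le k<B$, and let $q(x)$ be the $(k+1)$-th smallest coordinate of $x\in\mathbb R^B$. Then $N\le k$ if and only if $q(\Delta(S))>0$. The function $q$ is $1$-Lipschitz for $|\cdot|_\infty$. Let $\psi$ be the distribution function with density $\mathrm e^{-|u|}/2$, and put
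$$\varphi(x)=\psi(q(x)/\delta),\qquad\rho(x)=\mathrm e^{-|q(x)|/\delta}.$$
For $f\in\{\varphi,\rho\}$,
$$
|\nabla f|_1\le\rho/\delta\ \text{ a.e.},\qquad\rho(x+x')\le\mathrm e^{|x'|_\infty/\delta}\rho(x),\qquad|\varphi-\mathbf 1\{q>0\}|\le\rho/2. \tag{11}
$$
Write $I_t(f)=\mathbb Ef(\Theta_t)$ and $\lambda_t=\tilde w_t^\top A_t^{-1}\tilde w_t$. Since $A_t\succeq K\mathrm I$, we have $\lambda_t\le1$.

### A.5 The replacement step

**Lemma 5.** *For $f\in\{\varphi,\rho\}$ and $1\le t\le n$,*
$$|I_t(f)-I_{t-1}(f)|\lesssim K\Lambda\,\frac\varepsilon\delta\,\lambda_t\,I_t(\rho)+n^{-3}.$$

*Proof.* If $\tilde w_t=0$, the left side vanishes. Otherwise write $w=\tilde w_t$ and $\lambda=\lambda_t$.

*Reduction to $\mathbb R^B$.* By Cauchy–Schwarz, $A_t\succeq ww^\top/\lambda$. We may therefore represent
$$U_t=U'+(n\lambda)^{-1/2}wG^\circ,\qquad U_{t-1}=U_t+n^{-1/2}wG.$$
Here $U',G^\circ,G$ are Gaussian and independent of one another and of everything else, and $G^\circ,G\sim\mathcal N(0,\Sigma')$. By $(\ast)$,
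$$Z_{t-1}-Z_{t-m}=n^{-1/2}wY,$$
where $Y$ has size $4m$ and is a function of $X_{t-m},\dots,X_{t-1}$.

Put $z=Z_{t-m}+U'$ and define the linear map $\ell:\mathcal H\to\mathbb R^B$ by
$$(\ell y)_b=2n^{-1/2}\langle y,z^0-w^bz^b\rangle.$$
With $W=\lambda^{-1/2}\ell G^\circ+n^{-2}\zeta$, identity (3) gives
$$\Theta_t=\Delta(z)+W+\ell Y+\ell D_t,\qquad\Theta_{t-1}=\Delta(z)+W+\ell Y+\ell G. \tag{12}$$
Let $\Gamma=\ell\Sigma'\ell^*$. Given $(z,Y,D_t,G)$, the vector $W$ is centered Gaussian with covariance $\Omega=\Gamma/\lambda+n^{-4}\mathrm I$. Set
$$f_z(x)=\mathbb E[f(\Delta(z)+W+x)\mid z],\qquad\bar\rho(z)=\mathbb E[\rho(\Delta(z)+W)\mid z],\qquad|x|_\Omega^2=x^\top\Omega^{-1}x.$$
Then $I_t(f)=\mathbb Ef_z(\ell Y+\ell D_t)$ and $I_{t-1}(f)=\mathbb Ef_z(\ell Y+\ell G)$.

Since $|f|\le1$ and $\Omega\succeq n^{-4}\mathrm I$, the first three derivatives of $f_z$ are bounded by a fixed power of $n$. All integrands below are therefore moderate. By (F1), the law of $(z,D_t)$ is at negligible distance from the product of its marginals. In the independent case it equals that product.

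*The increments are small.* Write
$$z^b=(Z^b_{t-2m}+U'^b)+(Z^b_{t-m}-Z^b_{t-2m}).$$
The second part has norm $\mathcal O(m/\sqrt n)$, so its inner products with $Y$ and $D_t$ are $\mathcal O(m^2/\sqrt n)=\mathcal O(mL)$. By (F1), the first part is independent of $(Y,D_t)$ up to negligible total variation distance. Item 1 of Lemma 2 then bounds its inner products with $Y$ and $D_t$ by $\mathcal O(mL)$ w.o.p. Item 2 gives $|\langle G,z^b\rangle|\lesssim\sqrt{\Lambda m}\,L$ w.o.p. By (6), w.o.p.,
$$|\ell Y|_\infty+|\ell D_t|_\infty+|\ell G|_\infty\le c_2\varepsilon\le\delta, \tag{13}$$
where $c_2$ is absolute and $c_1\ge c_2$. Together with (11) and (12), this gives
$$\mathbb E\bar\rho(z)\le\mathrm e\,I_t(\rho)+\text{negligible}. \tag{14}$$

*Third derivatives.* Put one derivative on $f$ and two on the Gaussian density. For directions $u,u'\in\mathbb R^B$,
$$\partial_u^2\partial_{u'}f_z(x)=\mathbb E\Big[\big(u'^\top\nabla f(\Delta(z)+W+x)\big)\big((u^\top\Omega^{-1}W)^2-|u|_\Omega^2\big)\Bigm|z\Big].$$
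For $u\ne0$, the variable $u^\top\Omega^{-1}W/|u|_\Omega$ is standard normal given $z$. Truncate its square at a large multiple of $\Lambda$, and use (11) and $\rho\le1$. For $|x|_\infty\le\delta$, we get
$$|\partial_u^2\partial_{u'}f_z(x)|\lesssim\delta^{-1}|u'|_\infty\,|u|_\Omega^2\,\big(\Lambda\bar\rho(z)+n^{-10}\big). \tag{15}$$

*Taylor expansion.* For $u\in\{\ell D_t,\ell G\}$,
$$f_z(\ell Y+u)=f_z(\ell Y)+\partial_uf_z(\ell Y)+\tfrac12\partial_u^2f_z(0)+\mathcal R(u),$$
$$\mathcal R(u)=\int_0^1(1-\theta)\big[\partial_u^2f_z(\ell Y+\theta u)-\partial_u^2f_z(0)\big]\mathrm d\theta.$$
The constant terms agree. The linear terms have mean zero, because $z$ and $Y$ are determined by $U'$ and $(X_s)_{s<t}$. Under the product law for $(z,D_t)$, both quadratic terms have mean $\frac12\mathbb E\operatorname{tr}(\Gamma\nabla^2f_z(0))$. Their actual means therefore differ negligibly.

On the event (13), the mean value theorem and (15) give
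$$|\mathcal R(u)|\lesssim(\varepsilon/\delta)\,|u|_\Omega^2\,\big(\Lambda\bar\rho(z)+n^{-10}\big).$$
The complement of (13) contributes negligibly. We take the expectation of the right side under the product law, again at negligible cost. Under that law, both choices of $u$ satisfy
$$\mathbb E\big[|u|_\Omega^2\mid z\big]=\operatorname{tr}(\Omega^{-1}\Gamma)\le\lambda B.$$
Thus $\mathbb E|\mathcal R(u)|\lesssim K\Lambda(\varepsilon/\delta)\lambda\,\mathbb E\bar\rho(z)+n^{-3}$, and (14) completes the proof. $\square$

### A.6 End of the proof

We have $\det A_{t-1}=(1+\lambda_t)\det A_t$, $\lambda_t\le1$ and $\operatorname{tr}A_0\le K(K+n)$. Hence
$$\sum_t\lambda_t\le2\log\frac{\det A_0}{\det A_n}\le2K\log(1+n/K)\lesssim K\Lambda.$$
Let $\rho_\star=\max_tI_t(\rho)$. The constant in Lemma 5 does not depend on $c_1$. For $c_1$ large enough and $f\in\{\varphi,\rho\}$, we therefore have
$$\sum_t|I_t(f)-I_{t-1}(f)|\le\tfrac12\rho_\star+\mathcal O(n^{-2}).$$
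Taking $f=\rho$ gives $\rho_\star\le2I_0(\rho)+\mathcal O(n^{-2})$. Taking $f=\varphi$ then gives $|I_n(\varphi)-I_0(\varphi)|\le I_0(\rho)+\mathcal O(n^{-2})$.

By Lemma 4 and (11),
$$|\mathbb P(N\le k)-I_n(\varphi)|\le\mathbb P(|q(\Theta_n)|\le\delta)+\tfrac12I_n(\rho)+\mathcal O(n^{-2})\lesssim\rho_\star+n^{-2}.$$
The same bound holds for $|\mathbb P(N_{\mathsf G}\le k)-I_0(\varphi)|$. Finally, $q(x)$ is one of the coordinates of $x$, and $\sigma/\delta\le12\tau n$. Lemmas 4 and 3 give
$$I_0(\rho)\le\mathrm e\sum_{b=1}^B\mathbb E\,\mathrm e^{-|\Delta_b(S_{\mathsf G})|/\delta}+\mathcal O(n^{-2})\lesssim\frac{K\Lambda\delta}\sigma+n^{-2}.$$
Substituting $\delta$ and using $m\lesssim\tau\Lambda$ proves (2). $\square$

## B Proofs of Section 4

### B.1 Proof of Theorem 2

We may assume that $K\le n$ and that $an$ exceeds a large multiple of $\Lambda$, since otherwise the bound is trivial. A binomial tail bound then gives $\varrho\lesssim Ka$ w.o.p.

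For $b\ne b'$, the product $u_t=w_t^bw_t^{b'}$ is a symmetric two-state chain. It satisfies $\mathbb E[u_{t+1}\mid u_t]=\theta u_t$ with $0\le\theta\le1-2a$. The martingale differences $u_{t+1}-\theta u_t$ are bounded by $2$ and have conditional variance at most $2(1-\theta)$. Running the signs for one more step,
$$\sum_{t=1}^n(u_{t+1}-\theta u_t)=(1-\theta)nR_{bb'}+u_{n+1}-u_1.$$
By (F2), $|R_{bb'}|\lesssim\sqrt{\Lambda/(an)}$ w.o.p. Hence, w.o.p., the signs satisfy the balance condition of Theorem 1, and
$$\|R-\mathrm I\|\le\kappa:=cK\sqrt{\Lambda/(an)}.$$
Condition on such signs. Theorem 1 gives the first term of (4), and it remains to study $N_{\mathsf G}$.

Let $\mathbf G=(G^0,\dots,G^B)$ have independent $\mathcal N(0,\Sigma)$ coordinates. We may represent $S_{\mathsf G}=R^{1/2}\mathbf G$. Row $b$ of $R^{1/2}$ is a unit vector $o_b$. It lies within $\|R^{1/2}-\mathrm I\|\le\kappa$ of the coordinate vector $\mathbf e_b$. Therefore $\|S_{\mathsf G}^b\|^2-\|G^b\|^2$ is a centered Gaussian quadratic form with variance
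$$2\sigma^2\|o_bo_b^\top-\mathbf e_b\mathbf e_b^\top\|_{\rm HS}^2\le8\kappa^2\sigma^2.$$
By (F4), $|\Delta(S_{\mathsf G})-\Delta(\mathbf G)|_\infty\le\delta':=c'\kappa\sigma\Lambda$ w.o.p. On this event, the two ranks agree unless $|\Delta_b(\mathbf G)|\le\delta'$ for some $b$. By Lemma 3, that has probability
$$\mathcal O(K\kappa\Lambda^2)=\mathcal O\big(K^2\Lambda^{5/2}(an)^{-1/2}\big).$$
The rank computed from $\mathbf G$ is uniform, which proves (4).

For independent data and $a=1/2$, use Theorem 1 with $\varrho=1/n$. The comparison error above is absorbed, because $\sigma^2=\mathbb E\,h(X_1,X_2)^2\le v^2$. $\square$

### B.2 Proof of Proposition 1

The times at which the chain draws a new state split $[1,n]$ into intervals. Let $l_j$ be their lengths and $x_j$ their independent uniform states. Fix $b\ge1$, and let $s_j$ be the sum of $w_t^b$ over interval $j$. Then
$$n(T_0-T_b)=\Big(1-\frac1r\Big)\sum_j(l_j^2-s_j^2)+\sum_{i\ne j}(l_il_j-s_is_j)\,h(x_i,x_j).$$

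The difference $l_j^2-s_j^2$ is the sum of $1-w^b_sw^b_t$ over pairs in interval $j$. It is thus at least four times the number of sign changes inside that interval. The total number of these changes is binomial with parameters $n-1$ and $a/2$. So the first term is at least $an/2$ with probability tending to one.

Given the intervals and the signs, the second term is centered, with variance at most $8(\sum_jl_j^2)^2/r$. Also $\mathbb E\sum_jl_j^2=\sum_{s,t}2^{-|s-t|}\le3n$. The second term is therefore $\mathcal O_{\mathbb P}(n/\sqrt r)=o_{\mathbb P}(an)$. Hence $\mathbb P(T_0>T_b)\to1$, and a union bound over $b$ completes the proof. $\square$

## C Proof of Theorem 4

Constants in this section may depend on $s,d,K,\alpha,\vartheta$.

*Gaussian approximation.* For bounded centered $f$, A1 gives $\langle f,\mathrm P^kf\rangle_\pi\le2\|f\|_\infty^2\beta(k)$. Since $\mathrm P\succeq0$, the spectral measure of $f$ is supported in $[0,4^{-1/\tau}]$. On this interval, $1\le(1+x)/(1-x)\le3\tau$. Hence $C\preceq\Sigma\preceq3\tau C$.

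Our features satisfy $h(x,x)=1$. The bounds on $p$ give $(2r)^{-1}\mathrm I\preceq C\preceq2r^{-1}\mathrm I$, so
$$\tfrac12r^{-1/2}\le\sigma\le6\tau r^{-1/2}.$$
Let $\Pi$ be the projection onto the span of $e_1,\dots,e_r$. Then $\langle\xi(x),\mu\rangle=r^{-1}\Pi(p-1)(x)$. The Dirichlet kernel has $L^1$ norm $\mathcal O(\Lambda^d)$ and $|p-1|\le1$, so
$$v=\mathcal O\big(r^{-1/2}+\sqrt{n/\tau}\,\Lambda^d/r\big).$$
The right side of (5) is therefore at most a constant times
$$\Lambda^{7+d}\Big(\frac{\tau^{3/2}}{\sqrt n}+\frac\tau{\sqrt r}+\frac{\tau^2\sqrt r}n\Big).$$
Since $\sqrt r\asymp(n/\tau)^{d/(4s+d)}$, this tends to zero for $\tau\le n^\gamma$ when $\gamma$ is small enough. This proves the claim about the level.

*Power.* Put $x=n\|\mu\|^2/\sigma$. The variable $\|\sqrt n\mu+G^0\|^2-\|G^b\|^2$ has mean $x\sigma$ and variance at most $4\sigma^2(1+x)$. For $x\ge1$, it is nonpositive with probability at most $8/x$. Markov's inequality gives $\mathbb P(N_\star\ge\alpha K)\le8/(\alpha x)$.

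For $p\in\mathcal A(c_+\epsilon_n)$, we have $r\|\mu\|^2\ge c_+^2\epsilon_n^2-F^{-2s}\ge(c_+^2-1)\epsilon_n^2$. Thus
$$x\ge\frac{n(c_+^2-1)\epsilon_n^2}{6\tau\sqrt r}\ge\frac{c_+^2-1}{6\cdot5^{d/2}}.$$
Taking $c_+$ large proves item 1.

*Lower bound.* We reduce to Ingster's construction [15]. Consider the chain that stays put with probability $4^{-1/\tau}$ and otherwise draws a new state from $p$. It belongs to $\mathcal C_\tau$, and the law of its drawing times does not depend on $p$. With probability tending to one, it uses at most $M=\lfloor2n/\tau\rfloor$ draws. Any test based on its trajectory can thus be simulated, with error $o(1)$, from $M$ independent samples.

Let $\chi$ be smooth and compactly supported in $(0,1)^d$, with $\int\chi=0$ and $\int\chi^2=1$. For uniform signs $\omega_j$, $j\in\{0,\dots,F-1\}^d$, put
$$p_\omega(x)=1+cF^{-s}\sum_j\omega_j\chi(Fx-j).$$
Then $\|p_\omega-1\|_2=cF^{-s}\ge c2^{-s}\epsilon_n$. The Sobolev seminorm of integer order $l$ is $\mathcal O(cF^{l-s})$, because the supports are disjoint. By interpolation, the seminorm of order $s$ is $\mathcal O(c)$. So for small $c$, we have $1/2\le p_\omega\le2$ and $p_\omega\in\mathcal A(c2^{-s}\epsilon_n)$.

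Under the uniform law, the likelihood ratio of the mixture of the $p_\omega^{\otimes M}$ has second moment
$$\mathbb E_{\omega,\omega'}\Big(1+c^2F^{-2s-d}\sum_j\omega_j\omega_j'\Big)^M\le\exp\big(\tfrac12M^2c^4F^{-4s-d}\big)\le\mathrm e^{2c^4}.$$
For small $c$, the total variation distance between the mixture and the null is at most $(1-\alpha-\vartheta)/2$. This proves item 2 with $c_-=c2^{-s}$. $\square$
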